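# Slow Sleep Modes with a Static First Hop and Bounded Fading: Optimal Time Exponents for Energy Minimization under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how quickly a nearly optimal set of active relay nodes (RNs) can be found in the slow mode transition problem of Wu, Shroff and Niu. The source-to-relay gains are assumed to be static. The relay-to-destination gains are drawn from an explicit list of states, each with a destination position, and follow path loss with exponent $\nu\ge1$ up to a fixed fading factor $\kappa>1$. We give a randomized $(1+\varepsilon)$-approximation running in time $\exp(\varepsilon^{-\gamma}\,\mathrm{polylog})$, where the last factor is polylogarithmic in the instance size, the distance ratio and $1/\varepsilon$. Here $\gamma=2$ in Euclidean space of dimension at most three, and $\gamma=\max\{2,\nu-1\}$ in arbitrary metric spaces. We prove that neither exponent can be lowered unless the randomized Exponential Time Hypothesis (ETH) fails. The lower bound $2$ holds even on a line. The lower bound $\nu-1$ holds even without fading and with a supermodular objective.

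## I. Introduction

Each RN that joins a cooperative beam lowers the transmission energy, but it consumes circuit energy while it is awake [1], [2]. If waking up takes many frames, the active set must be chosen before the channel is known. Wu, Shroff and Niu [1] formulated this as energy minimization with slow mode transition (EM-SMT). They showed that it is NP-hard with single relay selection, and that the objective is supermodular when the source energy is fixed. For the general case they gave a heuristic based on mean channel gains.

In this paper, we ask how far these results can be improved when the gains obey path loss. We consider a fixed source with static links to the RNs, serving a mobile destination under bounded fading. Besides Euclidean networks we allow arbitrary metrics, which are used to model environments with obstacles [3].

With single relay selection, the problem contains metric facility location. That problem is APX-hard [4], although it has approximation schemes in the plane [5]. With beamforming, $\nu=2$, no fading and fixed source energy, the second-hop energy is the fuzzy $K$-means objective, for which Blömer, Brauer and Bujna [6] gave approximation schemes for fixed $K$. Marx [7] proved tight bounds on the dependence on $\varepsilon$ for several planar and geometric problems. We know of no such published bound for the beamforming objective.

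Our contributions are the following, with both lower bounds conditional on randomized ETH. First, the exponent $\gamma$ in a running time $\exp(\varepsilon^{-\gamma}\,\mathrm{polylog})$ must be at least $2$, even on a line and with arbitrarily weak fading. The reduction exploits the choice of source power in each frame. Second, in general metrics the exponent must be at least $\nu-1$, even in the supermodular case. Third, one algorithm matches both bounds. Thus the best exponent does not depend on $\nu$ in three dimensions, whereas in general metrics it starts to grow at $\nu=3$.

Section II gives the model. Section III presents the lower bounds, and Section IV the matching algorithm. Section V concludes, and the proofs are in the appendices.

## II. System Model

### A. Energy consumption model

The RNs are $\mathcal M=\{1,\dots,M\}$. RN $i$ consumes circuit energy $c_i\ge0$ when active, and decodes if the source spends energy at least $a_i\ge0$. We number the RNs so that $a_1\le\dots\le a_M$. The second hop is in state $j\in\mathcal J$ with probability $w_j>0$, and RN $i$ then has normalized gain $h_{ij}$. In the notation of [1], $c_i=E_i^c$, $a_i=\omega_i/|g_i|^2$ and $h_{ij}=|h_i|^2/\omega_d$.

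For $B\subseteq\mathcal M$, write $B_t=\{i\in B:i\le t\}$, $c(B)=\sum_{i\in B}c_i$ and $h_j(B)=\sum_{i\in B}h_{ij}$. We use the same notation for other vectors and matrices. It is optimal to let every active RN that decodes join the beam, so problem (14) of [1] is to minimize

$$T(A)=c(A)+\sum_{j}w_jS_j(A),\qquad S_j(A)=\min_t\Big\{a_t+\frac1{h_j(A_t)}\Big\}.\tag{1}$$

We set $1/x=\infty$ for $x\le0$, and denote the minimum of $T$ by $OPT$.

### B. Channel model

Each RN and each state has a position in a metric space with distance $d$. Several states may share a position, as may several RNs. For every RN $i$ and state $j$ we assume $d(i,j)>0$ and

$$d(i,j)^{-\nu}\le h_{ij}\le\kappa\,d(i,j)^{-\nu}.\tag{2}$$

The constants $\nu\ge1$ and $\kappa\ge1$ are fixed, and $O(\cdot)$ may depend on them. The fading factors $h_{ij}d(i,j)^\nu$ are listed in the input and may be arbitrarily correlated.

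Let $n=M+|\mathcal J|$, let $\Phi$ be the ratio of the largest to the smallest $d(i,j)$, and let $L=\log_2(n\Phi/\varepsilon)$. A *scheme with exponent* $\gamma$ is an algorithm that, for every $\varepsilon\in(0,1)$, returns $A$ with $T(A)\le(1+\varepsilon)OPT$ with probability at least $2/3$. Its running time must be $\exp(O(\varepsilon^{-\gamma}L^{O(1)}))$ times a polynomial in the input length.

## III. Lower Bounds

### A. Starting point

Randomized ETH states that, for some $\zeta>0$, no bounded-error algorithm solves 3-SAT with $k$ variables in time $O(2^{\zeta k})$; see [8]. We use the following result of [9, Thm. 6.1]. It is obtained by deterministic reductions from a nearly linear PCP [10], so it applies to randomized algorithms as well.

**Lemma 1.** *There are constants $0\le\alpha'<\alpha\le1$ with the following property. Under randomized ETH, for no $\zeta>0$ can time $2^{k^{1-\zeta}}$ suffice to distinguish 5-regular graphs $G=(V,E)$ on $k$ vertices with maximum cut at least $\alpha|E|$ from those with maximum cut at most $\alpha'|E|$.*

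In our constructions the weights $w_j$ need not sum to one, since dividing all $w_j$ and $c_i$ by $\sum_jw_j$ only rescales $T$. The gaps are inverse polynomial, so all numbers can be rounded to $O(\log k)$ bits.

### B. Networks on a line

**Proposition 1.** *Fix $\nu\ge1$ and $\kappa>1$. Under randomized ETH, problem (1)–(2) has no scheme with exponent less than $2$. This holds on a line, with equal circuit energies and only two values of $a_i$.*

The proof is given in Appendix A.

In the construction, two source powers are almost equally good. Taking the better one in each state turns a fluctuation $x$ of the total gain into a saving proportional to $|x|$. With $k$ RNs this saving has relative size $k^{-1/2}$, and it encodes the size of a cut. The encoding uses the classical idea of embedding $\ell_2$ in $\ell_1$ by random linear forms [11].

### C. Networks in general metrics

**Proposition 2.** *Fix $\nu>1$. Under randomized ETH, problem (1)–(2) in general metrics has no scheme with exponent less than $\nu-1$. This holds with $\kappa=1$, equal circuit energies and equal $a_i$.*

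The proof is given in Appendix B.

These instances are supermodular by [1, Prop. 4]. We stretch each edge of $G$ into a chain of length about $k^{1/(\nu-1)}$, which keeps the total gain from distant RNs small. As in [7], the resulting dilution of the gap determines $\varepsilon$.

## IV. A Matching Algorithm

In this section $\gamma=2$ if the positions lie in $\mathbb R^3$ (the *Euclidean case*), and $\gamma=\max\{2,\nu-1\}$ otherwise. As in [5], the algorithm splits the network recursively and guesses what crosses each boundary. The guesses are sparse vectors, as in [12], whose existence follows from sensitivity sampling [13]. The exponent comes from allowing larger errors near a boundary, where any given state is unlikely to lie.

We regard the RNs and states as $n$ distinct points whose distances differ by a factor $O(n\Phi)$. To arrange this, let $d_0=\min d(i,j)$. In a general metric, add $d_0$ to all distances between different points. In $\mathbb R^3$, move the points by at most $d_0/4$ to distinct nodes of a grid of mesh $d_0/(8n)$. After rescaling $d$, (2) holds with a larger constant $\kappa$.

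For a large constant $C$, put

$$D=\lceil\log_{8/7}n\rceil,\qquad\Lambda=\lceil CL^3\rceil,\qquad\delta=\frac{\varepsilon}{8D\Lambda},\qquad\eta=\frac{\delta}{4D^2\Lambda}.$$

### A. Splitting the network

Let $Q$ be a set of at least two points. Following a standard separator idea [14], choose a smallest ball, with center $x_0\in Q$ and radius $\Delta$, that contains more than half of $Q$.

By [15], [16], we can sample in polynomial time a partition of $Q$ into clusters of diameter at most $\Delta/2$ with the following property. For every $x\in Q$ and $\rho>0$, the points of $Q$ within distance $\rho$ of $x$ lie in one cluster, except with probability $O(\rho\log n/\Delta)$.

By minimality of $\Delta$, each cluster has at most $|Q|/2$ points. Hence some union $P^1$ of clusters meeting the ball has between $|Q|/4$ and $|Q|/2$ points: take one large cluster, or add small ones in turn. All of $P^1$ lies within $2\Delta$ of $x_0$. Let $P^0=Q\setminus P^1$, and let $\ell_x$ be the distance from $x$ to the part not containing it. Define

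$$u_x=\max\Big\{1,\min\Big\{\frac\Delta{\ell_x},\frac1\delta\Big\}\Big\},\qquad p_x=\Delta^{-\nu/2}\Big(1+\frac{d(x,x_0)}\Delta\Big)^{-\nu}.$$

An RN is *shared* if $u_i=1/\delta$. For $b\in\{0,1\}$, the child $Q^b$ consists of $P^b$ and all shared RNs. An RN $i\in Q\setminus Q^b$ and a state $j\in P^b$ form a *cross pair*.

**Lemma 2.** *Every RN $i$ and state $j$ in $Q$ satisfy $h_{ij}\ge p_ip_j$. For a cross pair, $\varphi=\max\{1,\Delta/d(i,j)\}$ satisfies*

$$\varphi\le\min\{u_i,u_j\},\qquad h_{ij}\le12^\nu\kappa\,\varphi^\nu p_ip_j.$$

Fix an optimal set $A^*$. A split is *good* if

$$\sum_{x\in Q}f_xu_x\le\Lambda\sum_{x\in Q}f_x\tag{3}$$

for each of the following weights, taken to be zero elsewhere:

- (a) $f_x=1$ on $Q$;
- (b) $f_i=c_i$ on $A^*\cap Q$;
- (c) $f_j=w_jS_j(A^*)$ on $\mathcal J\cap Q$;
- (d) $f_i=p_i$ on $A^*_t\cap Q$, for each $t$.

The Euclidean case has one more requirement. For $U=2,4,8,\dots$, take a grid of cubes of side $\Delta/U$. A *boundary cube* contains some $x\in Q$ with $d(x,x_0)\le3\Delta$ and $\ell_x\le2\Delta/U$. A good split must have at most $\Lambda U^2$ boundary cubes for every $U$.

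**Lemma 3.** *A split is good with probability at least $1/2$. Both children of a good split have at most $7|Q|/8$ points.*

Lemmas 2 and 3 are proved in Appendix C.

### B. Sparse description of the gains

For a cross pair, define

$$m_{ij}=h_{ij}+p_jp_iu_i,\qquad e_{ij}=\eta u_jm_{ij}.$$

The quantity $e_{ij}$ is the error that we allow at each level of the recursion.

**Lemma 4.** *There is an explicit family $\mathcal Z\subset\mathbb R^M$ of size $\exp(O(\varepsilon^{-\gamma}L^{O(1)}))$ with the following property. Take a good split, a set of RNs $B\subseteq Q\setminus Q^b$, and $r\in\{1,\dots,D\}$. Then some $z\in\mathcal Z$ supported on $B$ gives values*

$$v_{jt}=\sum_{i\le t}z_i\big(h_{ij}-(r-\tfrac12)e_{ij}\big)\tag{4}$$

*such that, for all states $j\in P^b$ and all $t$,*

$$h_j(B_t)-re_j(B_t)\le v_{jt}\le h_j(B_t)-(r-1)e_j(B_t).\tag{5}$$

The proof is given in Appendix D.

### C. Recursive algorithm

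A call receives a set $Q$, the splits leading to it, and a table $(y_{jt})$. For a state $j\in Q$, $y_{jt}$ is gain promised to $j$ by RNs outside $Q$. For $j\notin Q$, it is gain that must be supplied to $j$ by a designated set of RNs $R_j(Q)\subseteq Q$. These sets are defined by

$$R_j(Q^b)=\begin{cases}R_j(Q)\cap P^b,&j\notin Q,\\ \mathcal M\cap(Q\setminus Q^{1-b}),&j\in P^{1-b}.\end{cases}$$

Group the states outside $Q^b$ by the split at which they left the path to $Q^b$. There are at most $D$ groups. States in one group have the same $R_j(Q^b)$, and we use the errors $e_{ij}$ of that group's split.

A *candidate* $v^b$ is obtained by choosing, for each group, a vector $z\in\mathcal Z$ supported on $R_j(Q^b)$ and applying (4) with $r=D-\mathrm{depth}(Q)$.

**Algorithm 1:** Solve$(Q,y)$

1. If $|Q|=1$, try each $B\subseteq Q\cap\mathcal M$ that satisfies
$$h_j(B_t\cap R_j(Q))\ge y_{jt}\quad\text{for all }j\notin Q\text{ and all }t.\tag{6}$$
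Return one of least value, together with that value, namely
$$c(B)+\sum_{j\in Q\cap\mathcal J}w_j\min_t\Big\{a_t+\frac1{y_{jt}+h_j(B_t)}\Big\}.\tag{7}$$
2. Otherwise draw $D+2$ independent splits. Discard those with a child larger than $7|Q|/8$.
3. For each remaining split, try all candidates $v^0,v^1$ with $v^0_{jt}+v^1_{jt}\ge y_{jt}$ for all $j\notin Q$ and all $t$. For $b=0,1$, call Solve$(Q^b,y^b)$, where
$$y^b_{jt}=\begin{cases}v^b_{jt},&j\notin Q^b,\\ y_{jt}+v^{1-b}_{jt},&j\in Q^b.\end{cases}$$
4. Choose the trial with the least sum of the two values. Return that sum and the union of the two sets.

A call with no admissible choice returns the value $\infty$. The first call has $Q=\mathcal M\cup\mathcal J$ and $y=0$. For rational arithmetic, round $h_{ij}$ up within a factor $1+\varepsilon$, and round $p_x$ down and $u_x$ up within a factor $2$, keeping $u_x\le1/\delta$. This affects only constants.

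**Proposition 3.** *For fixed $\nu\ge1$ and $\kappa\ge1$, Algorithm 1 is a scheme for problem (1)–(2) with exponent $2$ in $\mathbb R^3$, and with exponent $\max\{2,\nu-1\}$ in general metrics.*

The proof is given in Appendix E. Together with Propositions 1 and 2, this determines the best exponent.

**Corollary.** *Fix $\nu\ge1$ and $\kappa>1$, and assume randomized ETH. The least exponent of a scheme for (1)–(2) is exactly $2$ in each of $\mathbb R$, $\mathbb R^2$ and $\mathbb R^3$. In general metrics it is exactly $\max\{2,\nu-1\}$.*

## V. Conclusion

For EM-SMT with a static first hop, path loss and bounded fading, we have determined the best exponent of $1/\varepsilon$ under randomized ETH. The two lower bounds come from different features of the problem: the choice of source power, and long chains of locally interacting RNs. The algorithm serves to show that these bounds are tight, and its polylogarithmic factors are too large for practical use. Unbounded fading, including the Rayleigh fading simulated in [1], is outside our model. We also leave open the best exponent for planar networks with fixed source energy.

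## Appendix A: Proof of Proposition 1

*Signs.* We first note that for every $\zeta>0$ there is $K\ge2$ such that any sum $Y$ of $m$ uniform, $K$-wise independent signs satisfies

$$\big|\mathbb E|Y|-\sqrt{2m/\pi}\big|\le\zeta\sqrt m+\sqrt K.\tag{8}$$

For $m<K$, both terms on the left lie in $[0,\sqrt K]$. Suppose (8) failed along a sequence with $m\ge K\to\infty$. Each fixed moment of $Y/\sqrt m$ would eventually equal its value for independent signs, and so would tend to the Gaussian moment. Then $Y/\sqrt m$ would converge in distribution to a standard Gaussian. Its second moment is $1$, so $\mathbb E|Y|/\sqrt m\to\sqrt{2/\pi}$, a contradiction.

Fix $\zeta$ with $(\sqrt{2/\pi}-\zeta)\sqrt\alpha>(\sqrt{2/\pi}+\zeta)\sqrt{\alpha'}$, and the corresponding $K$. Let $G$ be as in Lemma 1, with $V=\{1,\dots,k\}$, and orient its edges. By [17], we can list $k^{O(1)}$ sign vectors $\chi(j)\in\{\pm1\}^E$ whose coordinates are uniform and $K$-wise independent for uniformly random $j$. Put

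$$\xi_{jv}=\sum_{e\text{ leaving }v}\chi_e(j)-\sum_{e\text{ entering }v}\chi_e(j),\qquad\text{so that }|\xi_{jv}|\le5.$$

For $\sigma\in\{\pm1\}^V$ we have $\sum_v\sigma_v\xi_{jv}=2Y_\sigma$. Here $Y_\sigma$ is a sum of uniform, $K$-wise independent signs, one for each edge cut by $\sigma$.

*Construction.* Choose constants $\theta\in(0,1/10]$ and $C_0\ge1$ with

$$\frac{1+5\theta}{1-5\theta}\le\sqrt\kappa,\qquad\Big(1+\frac1{C_0}\Big)^\nu\le\sqrt\kappa.$$

Let $Z=C_0k(3k^2+1)$ and $W=(1-5\theta)Z^\nu/k$. Every RN has circuit energy $4$. The network consists of the following.

- For each $v\in V$ there is a *site*. It has two RNs $v^+,v^-$ at position $(3k^2+1)v$, with source energy $0$, and one state of weight $4$ located one unit to their right.
- For each listed vector $\chi(j)$ there is a *far state* $j$ at position $-Z$. These states have equal weights summing to $k/W$.
- There is one *helper* RN at position $-Z-W^{1/\nu}$, with source energy $W/2$.

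The gain of $v^\pm$ in far state $j$ is $(1\pm\theta\xi_{jv})/(kW)$. It lies in $[Z^{-\nu},\sqrt\kappa Z^{-\nu}]$, and the distance lies in $[Z,(1+1/C_0)Z]$, so (2) holds. All other gains equal $d^{-\nu}$. In particular, the helper has gain $1/W$ in the far states.

*Energy of the sites.* The state of a site receives gain at most $(2k+1)/(3k^2)\le1/k$ from RNs outside the site. If the site has $n_v$ active RNs, their circuit energy and its state together contribute at least

$$4n_v+\frac4{n_v+1/k}.$$

For $n_v=1$, the contribution lies in $[8-4/k,8]$. For $n_v\in\{0,2\}$, it is at least $10-4/k$.

*Energy of the far states.* Let $X_j/W$ be the total gain of the active site RNs in far state $j$. Then $S_j\ge WF(X_j)$, with equality if the helper is active, where

$$F(X)=\min\Big\{\frac1X,\ \frac12+\frac1{X+1}\Big\}.$$

The first term is the smaller one exactly when $X>1$. Hence $F$ is 1-Lipschitz on $[0,\infty)$, and

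$$F(1+x)=1-\tfrac58x-\tfrac38|x|+O(x^2)\qquad(|x|\le\tfrac12).\tag{9}$$

Adding or removing one site RN changes each $X_j$ by at most $2/k$. It therefore changes $k\,\mathbb E_jF(X_j)$ by at most $2$, which is the extra cost of a site with $n_v\ne1$. If exactly the site RNs $v^{\sigma_v}$ are active, then $X_j=1+2\theta Y_\sigma/k$. Activating the helper costs $4$, so

$$\Big|OPT-8k-k\min_\sigma\mathbb EF(1+2\theta Y_\sigma/k)\Big|\le4.$$

We have $|2\theta Y_\sigma/k|\le1/2$, $\mathbb EY_\sigma=0$ and $\mathbb EY_\sigma^2\le|E|$. Thus (9) gives

$$OPT=9k-\tfrac34\theta\max_\sigma\mathbb E|Y_\sigma|+O(1).$$

By (8), the two cases of Lemma 1 are separated by $\Omega(\sqrt k)$. A $(1+\varepsilon)$-approximation with a suitable $\varepsilon=\Theta(k^{-1/2})$ distinguishes them. Since $L=O(\log k)$, a scheme with exponent $\gamma'<2$ would do so in time $\exp(k^{\gamma'/2+o(1)})$, contradicting Lemma 1. ∎

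## Appendix B: Proof of Proposition 2

*Construction.* Let $s$ be the least odd integer with $s\ge k^{1/(\nu-1)}$. Replace each edge of $G$ by a path of length $s$. Call the at most $3ks$ vertices of the resulting graph *sites*, and let $\rho(u,v)$ be their graph distance truncated at $s$. At most $10$ sites lie at any given distance less than $s$ from $u$. Therefore

$$\sum_{v\ne u}\rho(u,v)^{-\nu}\le10\sum_{r\ge1}r^{-\nu}+3ks^{1-\nu}=O(1).\tag{10}$$

Each site has two RNs and two states, one of each sign. Let $\Gamma$ be a large constant. For distinct points $x,y$ at sites $u,v$, put $d(x,y)=\Gamma\rho(u,v)+1$ if they are an RN and a state of the same sign and $\rho(u,v)\le1$. Otherwise put $d(x,y)=\Gamma\rho(u,v)+2$. This is the sum of a pseudometric and a metric with values $1$ and $2$, so it is a metric.

Set $h_{ij}=d(i,j)^{-\nu}$, $a_i=0$, $w_j=1$ and $c_i=2/\lambda+1$, where $\lambda=2^{-\nu}$. By (10), the sum of $d^{-\nu}$ from any point to the points outside its site is at most some $\tau=O(\Gamma^{-\nu})$.

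*One RN per site.* If a site has no active RN, its two states cost at least $2/\tau$. Activating one RN reduces this to at most $2/\lambda$, which lowers $T$ when $\Gamma$ is large.

Suppose now that every site has an active RN, and some site has two. Removing one of these raises the cost of that site's states by at most $2/\lambda$. Every state keeps gain at least $\lambda$, so the cost of all other states rises by at most $\tau/\lambda^2\le1$. Thus $T$ does not increase. Hence some optimum has exactly one active RN at each site $u$. Denote its sign by $\sigma_u$.

*Energy of a sign assignment.* Let $m_u$ be the number of neighbors $v$ with $\sigma_v=\sigma_u$. Put

$$\beta=(\Gamma+1)^{-\nu}-(\Gamma+2)^{-\nu},\qquad y_u=\sum_{v\ne u}(\Gamma\rho(u,v)+2)^{-\nu}.$$

The two states at $u$ cost exactly $F_u(m_u)$, where

$$F_u(m)=\frac1{1+y_u+\beta m}+\frac1{\lambda+y_u+\beta(\deg u-m)}.$$

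As $\Gamma\to\infty$, we have $F_u'(m)/\beta\to\lambda^{-2}-1>0$, uniformly in $G$, $u$ and $m\in[0,\deg u]$. Fix $\theta>0$ with $(1+\theta)(1-\alpha)<1-\alpha'$. Then fix $\Gamma$ so large that all these derivatives lie in $[\mu,(1+\theta)\mu]$ for some constant $\mu>0$.

Let $T_0=\sum_u(2/\lambda+1+F_u(0))=O(ks)$, and let $N(\sigma)=\frac12\sum_um_u$ be the number of uncut edges. We obtain

$$T_0+2\mu N(\sigma)\le T\le T_0+2(1+\theta)\mu N(\sigma).$$

Since $s$ is odd, a path can be cut entirely if its ends have different signs. Otherwise its least number of uncut edges is one. Hence $\min_\sigma N(\sigma)=|E|-\mathrm{maxcut}(G)$.

The two cases of Lemma 1 are therefore separated by $\Omega(k)$, while $OPT=O(ks)$. A suitable $\varepsilon=\Theta(1/s)$ distinguishes them. A scheme with exponent $\gamma'<\nu-1$ would take time $\exp(k^{\gamma'/(\nu-1)+o(1)})$, a contradiction. ∎

## Appendix C: Proofs of Lemmas 2 and 3

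*Proof of Lemma 2.* Write $g_x=1+d(x,x_0)/\Delta$, so that $p_ip_j=(\Delta g_ig_j)^{-\nu}$. The triangle inequality gives $d(i,j)\le\Delta g_ig_j$, and hence $h_{ij}\ge p_ip_j$.

In a cross pair, $i$ and $j$ lie in different parts and $i$ is not shared. Thus $\ell_i,\ell_j\le d(i,j)$ and $d(i,j)>\delta\Delta$, which gives $u_i,u_j\ge\varphi$. One of the two points lies in $P^1$ and has $g\le3$. The other has $g\le3+d(i,j)/\Delta$. Therefore

$$\Delta g_ig_j\le12\max\{\Delta,d(i,j)\}=12\varphi\,d(i,j),$$

and the upper bound follows from (2). ∎

*Proof of Lemma 3.* The parts are unions of clusters, so $\Pr(\ell_x\le\rho)=O(\rho L/\Delta)$. Since $u_x=O(n\Phi)$, integrating the tail gives $\mathbb Eu_x=O(L^2)$. The weights in (a)–(d) do not depend on the random partition. By Markov's inequality, any one instance of (3), even with $\Lambda/2$ in place of $\Lambda$, fails with probability $O(L^2/\Lambda)$.

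For (d), group the indices $t$ with $p(A^*_t\cap Q)>0$ by $\lfloor\log_2p(A^*_t\cap Q)\rfloor$. There are $O(L)$ groups. The inequality with $\Lambda/2$ for the last index of a group implies (3) for the whole group.

In the Euclidean case, only $O(L)$ values of $U$ can have boundary cubes. For each of them, $O(U^3)$ cubes contain a point of $Q$ within $3\Delta$ of $x_0$. Fix one such point $x$ in each cube. If the cube is a boundary cube, then $\ell_x\le(\sqrt3+2)\Delta/U$, which has probability $O(L/U)$. The expected number of boundary cubes is therefore $O(LU^2)$, and it exceeds $\Lambda U^2$ with probability $O(L/\Lambda)$.

The total failure probability is $O(L^3/\Lambda)\le1/2$ for large $C$. Finally, by (a), a good split shares at most $\delta\Lambda|Q|\le|Q|/8$ RNs, and each part has at most $3|Q|/4$ points. ∎

## Appendix D: Proof of Lemma 4

We first construct numbers $\psi_i\ge(n\Phi)^{-O(1)}$, for $i\in B$, such that

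$$\sum_{i\in B}\psi_i=O(L^5),\qquad m_{ij}=O\big(u_j^\gamma\psi_i\,m_j(B_t)\big)\tag{11}$$

for all states $j\in P^b$, all $t$ and all $i\in B_t$.

Let $q_i=p_iu_i$ and $\psi_i^0=q_i/q(B_i)$. Any two of the $q_i$ are within a factor $(n\Phi)^{O(1)}$. Except for the first element of $B$, we have $\psi_i^0\le\ln(q(B_i)/q(B_{i-1}))$. Hence $\sum_i\psi_i^0=O(L)$. Moreover, for $i\in B_t$,

$$p_jq_i\le\psi_i^0\,p_jq(B_t)\le\psi_i^0\,m_j(B_t).\tag{12}$$

*General metrics.* Lemma 2 gives $\varphi^\nu\le u_iu_j^{\nu-1}$, so $m_{ij}=O(u_j^{\nu-1}p_jq_i)$. By (12), $\psi=\psi^0$ satisfies (11).

*Euclidean case.* Let $n_i(U)$ be the number of elements of $B_i$ in the cube of side $\Delta/U$ that contains $i$. Put

$$\psi_i=\psi_i^0+\sum_U\frac1{U^2n_i(U)},$$

where the sum is over those $U$ for which this cube is a boundary cube. Within one cube, the terms $1/n_i(U)$ form a harmonic sum, which is $O(L)$. Since the split is good, $\sum_i\psi_i=O(\Lambda L^2)=O(L^5)$.

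If $d(i,j)\ge\Delta$, then $m_{ij}=O(p_jq_i)$ by Lemma 2, and (12) applies. Otherwise choose $U$ with $\Delta/U\le d(i,j)<2\Delta/U$. Then $i$ lies in a boundary cube and $u_j\ge U/2$. Every RN in that cube is within $3d(i,j)$ of $j$. By (2),

$$h_{ij}\le\frac{3^\nu\kappa\,h_j(B_t)}{n_i(U)}\le4\cdot3^\nu\kappa\,u_j^2\psi_i\,m_j(B_t).$$

Adding (12) proves (11).

*Sampling.* Let $N=C'\eta^{-2}\delta^{2-\gamma}L$, where $C'$ is a large constant. Then $N=O(\varepsilon^{-\gamma}L^{O(1)})$. Let $\pi_i$ be $\min\{1,N\psi_i\}$ rounded up to a power of two. Independently for $i\in B$, set $z_i=1/\pi_i$ with probability $\pi_i$, and $z_i=0$ otherwise.

The expectation of (4) is the midpoint of the interval (5). The half-width of that interval is $\eta u_jm_j(B_t)/2$. Since $r\eta u_j\le1$, we have $|h_{ij}-(r-\frac12)e_{ij}|\le m_{ij}$. By (11), every term of (4) with $\pi_i<1$ is bounded in absolute value by

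$$H=O\big(u_j^\gamma m_j(B_t)/N\big).$$

The variance of (4) is at most $Hm_j(B_t)$. Using $u_j\le1/\delta$ and $\gamma\ge2$, Bernstein's inequality shows that (5) fails with probability at most

$$2\exp\big(-\Omega(\eta^2u_j^{2-\gamma}N)\big)\le2\exp\big(-\Omega(\eta^2\delta^{\gamma-2}N)\big)\le\frac1{4n^2}.$$

So (5) holds for all $j$ and $t$ with probability at least $3/4$. By Markov's inequality, $z$ has $O(NL^5)$ nonzero entries with probability at least $1/2$. Some outcome has both properties.

It suffices to let $\mathcal Z$ contain all vectors with $O(NL^5)$ nonzero entries, each a power of two between $1$ and $(n\Phi)^{O(1)}$. Then $\log|\mathcal Z|=O(NL^6)$. ∎

## Appendix E: Proof of Proposition 3

*Running time.* The recursion has depth at most $D$, and each call makes at most $2(D+2)|\mathcal Z|^{2D}$ further calls. Lemma 4 gives the claimed time.

*Returned values are upper bounds.* We show by induction that a set $B$ returned with finite value satisfies (6), and that its value is at least (7). This is immediate for $|Q|=1$. Otherwise let $B=B^0\cup B^1$.

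For $j\notin Q$, the sets $R_j(Q^0)$ and $R_j(Q^1)$ partition $R_j(Q)$. Hence (6) follows from $v^0_{jt}+v^1_{jt}\ge y_{jt}$. For $j\in P^b$, the set $R_j(Q^{1-b})$ is disjoint from $Q^b$, so

$$h_j(B_t)\ge h_j(B^b_t)+v^{1-b}_{jt}.$$

Together with $c(B)\le c(B^0)+c(B^1)$, this proves the claim. At the root, (7) equals $T(B)$.

*A sequence of admissible choices.* At each call, follow the first good split drawn. For each child and each group of outside states, use the vector given by Lemma 4 for that group's split and the set $A^*\cap R_j(Q^b)$. These choices define a binary tree with fewer than $2^D$ internal calls. Each call lacks a good split with probability at most $2^{-D-2}$, so all of them have one with probability at least $3/4$. Assume this event.

We claim that each call in this tree, with $r=D-\mathrm{depth}(Q)$, satisfies

$$y_{jt}\le(h_j-re_j)\big(A^*_t\cap R_j(Q)\big)\qquad(j\notin Q).\tag{13}$$

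This is vacuous at the root. If it holds at $Q$, adding the lower bounds in (5) gives $v^0_{jt}+v^1_{jt}\ge y_{jt}$. The algorithm therefore tries these candidates. The upper bounds in (5) give (13) for the children. At a leaf we have $r\ge0$, so $B=A^*\cap Q$ satisfies (6). It remains to add up the values of the leaves.

*Circuit energy.* By (b), the shared RNs of $A^*$ at a split cost at most $\delta\Lambda\,c(A^*\cap Q)$. The RN leaves thus contribute at most

$$(1+\delta\Lambda)^Dc(A^*)\le(1+\varepsilon)c(A^*).$$

*Transmission energy.* Follow a state $j$ from the root to its leaf. Every RN leaves this path exactly once. Suppose that $B$ is the set of RNs of $A^*$ leaving at the split of $Q$. By (d) and Lemma 2,

$$e_j(B_t)\le\eta u_j\big(h_j(A^*_t)+\Lambda\,p_j\,p(A^*_t\cap Q)\big)\le2\Lambda\eta u_j\,h_j(A^*_t).$$

By (5), this split adds at least $h_j(B_t)-De_j(B_t)$ to $y_{jt}$. At the leaf, therefore,

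$$y_{jt}\ge(1-\tau_j)h_j(A^*_t),\qquad\tau_j=\frac\delta{2D}\sum_{Q\ni j}u_j^Q\le\frac12,$$

where the sum runs over the splits on the path of $j$. The leaf has value at most $(1+2\tau_j)w_jS_j(A^*)$.

States are never shared, so each lies in at most $D$ internal calls of the tree. Applying (c) at each call gives

$$\sum_j2\tau_jw_jS_j(A^*)\le\delta\Lambda\sum_jw_jS_j(A^*)\le\varepsilon\sum_jw_jS_j(A^*).$$

The value returned at the root is thus at most $(1+\varepsilon)T(A^*)$. ∎
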